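# Controllability of undirected matrix-weighted signed networks for all fully actuated agent dynamics: an exact threshold for generic weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a matrix-weighted signed network is controllable no matter which linear agents are placed on it. The graph is connected and undirected, the weights are definite $d\times d$ matrices, the coupling matrices and the leaders' input matrix are invertible, and at most $k$ different agent models are used. Firstly, Hall forts are defined, and the smallest size $\beta$ of the boundary of a Hall fort is shown to be the exact threshold. Almost all weights give controllability for every choice of agents if and only if $kd\le\beta$. Secondly, a zero–one law is proved for $d\ge2$: if $kd>\beta$, then for almost all weights some real agents make the system uncontrollable. Thirdly, the threshold is applied to leader selection. It can be tested in polynomial time for fixed $kd$, while the general test is coNP-complete. Finally, the same threshold is obtained for observability.

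## 1. Introduction

A leader–follower multi-agent system is specified by a graph, by the weights on its edges, and by the dynamics of its agents. Since the work of Tanner [1], a main aim has been to decide controllability from the graph, for example through equitable partitions [2]. For scalar weights and identical agents, the dynamics can largely be separated from the network [3], although singular coupling matrices cause exceptions [4]. In particular, if the coupling and input matrices are invertible, a network that is controllable with integrators is controllable with every agent model.

Partition methods were extended to matrix weights by Pan et al. [5], and to matrix-weighted signed networks with general linear agents by Zhao, Ji, Liu and Lin [6]. In [6], an input is called *complete* if the leaders' input matrix is invertible. It is shown there that, with a complete input, the necessary condition given by equitable partitions does not depend on the common agent model. The same paper treats different agent models as colors of the nodes. This suggests asking whether controllability itself is independent of the agents. That is, which matrix-weighted networks with a complete input are controllable for **every** agent model, or for every coloring by $k$ models?

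The existing criteria address other questions. Rank tests for networked systems [7,8] concern given weights and given agents. Structural results take the weights to be generic after the agents have been fixed [9,10,11], or take the agents to be generic too [12]. The exceptional weights then depend on the agents, so there may be no weights that serve all agents. Strong structural controllability requires controllability for all weights. It is characterized by zero forcing in the scalar case [13], and has been studied for repeated edge weights [14] and for matrix weights [15,16].

The closest notion is perturbation-tolerant structural controllability [17], in which some entries of a system are generic and prescribed entries receive arbitrary, independent complex perturbations. In the present problem the weights enter through a symmetric Laplacian, the agents are real, and many agents share one model. This sharing is what produces a threshold.

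Throughout the paper, the graph is connected and undirected, the weights are definite, and the coupling and input matrices are invertible. The contributions are as follows.

(1) A graph parameter $\beta$ is defined in terms of Hall forts. Almost all $d\times d$ weights give controllability for all agents of at most $k$ types if and only if $kd\le\beta$. Thus the signs play no role, and the weight dimension and the number of types matter only through their product.

(2) For $d\ge2$ and $kd>\beta$, the property fails for almost all weights. Hence, with one leader and generic matrix weights, some homogeneous agent model makes the system uncontrollable, unless the graph is a path led from one end. With generic scalar weights this happens on no connected graph.

(3) A $kd$-connected graph with at least $2kd-1$ nodes is shown to need exactly $kd$ leaders, placed anywhere. The complexity of testing the threshold is also determined.

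(4) For every choice of weights, controllability for all agents of at most $k$ types is shown to be equivalent to observability for all such agents.

Section 2 collects the preliminaries, and Section 3 gives the model. The threshold is proved in Section 4. Sections 5 and 6 treat leader selection and observability. Examples are given in Section 7, and Section 8 concludes.

## 2. Notations and Preliminaries

Let $G=(V,E)$ be a connected simple undirected graph with $n$ nodes. The leader set $V_L$ has $m$ nodes, where $1\le m<n$, and $V_F=V\setminus V_L$ is the follower set. An edge $e=\{i,j\}$ has a fixed sign $\sigma_e\in\{1,-1\}$ and a weight $\mathcal A_{ij}=\mathcal A_{ji}=\sigma_eW_e$, where $W_e\in\mathbb R^{d\times d}$ is symmetric positive definite. "Almost all weights" refers to Lebesgue measure on the tuples $W=(W_e)$.

Orient each edge $e=\{i,j\}$ arbitrarily. Let $D_e\in\mathbb R^n$ have entry $1$ at $i$, entry $-\sigma_e$ at $j$, and zeros elsewhere. For $\eta=(\eta_i)\in(\mathbb C^d)^V$, put $\nabla_e\eta=\eta_i-\sigma_e\eta_j$. The Laplacian $L$ satisfies
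$$L=\sum_eD_eD_e^T\otimes W_e,\qquad L\eta=\sum_eD_e\otimes W_e\nabla_e\eta .$$

For $F\subseteq V$, the *boundary* $\partial F$ is the set of nodes outside $F$ with a neighbor in $F$. For $U\subseteq\partial F$, let $N_F(U)$ be the set of nodes of $F$ with a neighbor in $U$. The graph $\Gamma(F)$ has node set $F\cup\partial F$ and contains the edges with at least one end in $F$.

Besides Hall's marriage theorem and the fibre dimension theorem, three known facts are used.

**Fact 1** (Lovász [18]). In a bipartite graph with parts $S$ and $S'$, every nonempty $U\subseteq S$ has more than $|U|$ neighbors if and only if the graph contains a forest in which every node of $S$ has degree two.

**Fact 2** (Verdier [19, Corollaire 5.1]). Let $\pi:Y\to\mathbb C^N$ be a dominant morphism of complex algebraic varieties. There is an algebraic hypersurface $\Sigma$ such that $\pi$ is a locally trivial topological fibration with nonempty fibres over $\mathbb C^N\setminus\Sigma$.

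A *meridian* of a hypersurface $\Sigma$ is a based loop that approaches a smooth point of $\Sigma$, goes once around a small transverse disc, and returns along the same path.

**Fact 3** (see [20, Chapter 4]). The fundamental group of $\mathbb C^N\setminus\Sigma$ is generated by meridians. Meridians of the same irreducible component of $\Sigma$ are conjugate.

## 3. Matrix-Weighted Signed Networks with Arbitrary Agent Dynamics

We use the heterogeneous model of [6]. Agent $i$ has state $x_i\in\mathbb R^d$, and
$$\dot x_i=A_ix_i+B_iu_i\quad(i\in V_F),\qquad \dot x_i=A_ix_i+B_iu_i+Cy_i\quad(i\in V_L),$$
where $u_i=-K(Lx)_i$ and $y_i$ is an external input. All coefficient matrices are real. With $H_i=B_iK$, the system is
$$\dot x=\tilde Lx+\tilde My,\qquad \tilde L=\operatorname{diag}(A_i)-\operatorname{diag}(H_i)L,\tag{1}$$
where $\tilde M$ applies $C$ at each leader.

We fix a gain $K\in\mathbb R^{p\times d}$ of rank $d$ and an invertible $C\in\mathbb R^{d\times d}$. All agents are assumed to be *fully actuated*, meaning that $H_i$ is invertible. Every invertible $H_i$ arises from some $B_i$. The pair $(A_i,B_i)$ is the *type* of agent $i$.

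**Definition 1.** The weights $W$ are *$k$-universally controllable* if system (1) is controllable for every choice of fully actuated agents with at most $k$ distinct types.

**Definition 2.** A *$k$-mode* of $W$ consists of a coloring $c:V\to\{1,\dots,k\}$, matrices $X_1,\dots,X_k\in\mathbb C^{d\times d}$, and a nonzero $\eta\in(\mathbb C^d)^V$ such that
$$\eta_i=0\quad(i\in V_L),\qquad (L\eta)_i=X_{c(i)}\eta_i\quad(i\in V).\tag{2}$$
The mode is *realizable* if all $X_a$ are real, or if all $\operatorname{Im}X_a$ are invertible.

**Lemma 1.** The weights $W$ are $k$-universally controllable if and only if they have no realizable $k$-mode.

**Proof.** By the Popov–Belevitch–Hautus test, (1) is uncontrollable if and only if $\tilde L^T\xi=s\xi$ for some $s\in\mathbb C$ and some nonzero $\xi$ that vanishes on $V_L$. With $\eta_i=H_i^T\xi_i$, the equation becomes
$$(L\eta)_i=(A_i^T-sI)H_i^{-T}\eta_i .$$
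The coefficient on the right has imaginary part $-(\operatorname{Im}s)H_i^{-T}$, so this is a realizable mode.

Conversely, let a realizable mode be given. If all $X_a$ are real, take $s=0$, any invertible $H_a$, and $A_a=H_aX_a^T$. Otherwise take $s=-\sqrt{-1}$, $H_a^{-T}=\operatorname{Im}X_a$ and $A_a=H_a(\operatorname{Re}X_a)^T$. In both cases, assign type $c(i)$ to agent $i$. ∎

**Remark 1.** Suppose $W_e=w_eI_d$, so that $L=L_0\otimes I_d$, and let $k=1$. By (2), the columns of the matrix with rows $\eta_i^T$ span an $L_0$-invariant subspace that vanishes on $V_L$. Hence controllability of the scalar network implies $1$-universal controllability. This is the known separation property recalled in Section 1.

## 4. Controllability and Hall forts

In this section the graph parameter is defined first. The two sides of the threshold are then treated in turn.

**Definition 3.** A nonempty set $F\subseteq V_F$ is a *Hall fort* if
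$$|N_F(U)|>|U|\quad\text{for every nonempty }U\subseteq\partial F.$$
Let $\beta=\beta(G,V_L)$ be the minimum of $|\partial F|$ over all Hall forts, with $\beta=\infty$ if there is none.

Since $G$ is connected, $\beta\ge1$.

**Remark 2.** Requiring the inequality only for single nodes gives the forts of zero forcing theory [21]. Therefore $\beta=\infty$ whenever $V_L$ is a zero forcing set. The converse fails, as Example 2 shows.

**Lemma 2.** If a nonempty set $F\subseteq V_F$ is not a Hall fort, then some nonempty $U\subseteq\partial F$ has a perfect matching with $N_F(U)$.

**Proof.** Take a minimal nonempty $U$ with $|N_F(U)|\le|U|$. If $|U|=1$, equality holds by the definition of $\partial F$. Otherwise, for $z\in U$, minimality gives $|N_F(U)|\ge|N_F(U\setminus\{z\})|\ge|U|$. Thus $|N_F(U)|=|U|$, and all subsets of $U$ satisfy Hall's condition. ∎

### 4.1. The case of large boundaries

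**Theorem 1.** If $kd\le\beta$, then almost all weights are $k$-universally controllable.

**Proof.** Let $\mathcal W\cong\mathbb C^N$ be the space of tuples of complex symmetric weights. We show that the tuples having a $k$-mode lie in a proper algebraic subset of $\mathcal W$. The real points of such a subset have measure zero.

Let $F=\{i:\eta_i\ne0\}$ be the support of a mode. Restricting $\eta$ to one component of $\Gamma(F)$ gives another mode, so we may assume that $\Gamma(F)$ is connected. Let $E_0$ be the set of edges of $\Gamma(F)$ with $\nabla_e\eta=0$, and let $E_1$ contain its other edges. There are finitely many possibilities for $(c,F,E_0)$, and we fix one.

Suppose first that $F$ is not a Hall fort, and take $U$ from Lemma 2. The equations $(L\eta)_z=0$ for $z\in U$ show that the square block submatrix $L[U,N_F(U)]$ is singular. Its determinant is a nonzero polynomial in $W$, as one sees by putting $I_d$ on the matching and zero elsewhere. This settles the first case.

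Now let $F$ be a Hall fort, so that $b=|\partial F|\ge kd$. Let $D$ be the matrix whose columns are the $D_e$ for $e\in E_0\cup E_1$, restricted to the rows $F\cup\partial F$. Let $r_0$ and $r_1$ be the ranks of the columns in $E_0$ and $E_1$. Since $\Gamma(F)$ is connected, $\nu=\dim\ker D^T$ is $0$ or $1$, and
$$r_0+r_1\ge|F|+b-\nu.\tag{3}$$
Let $\mathcal Z$ be the constructible set of solutions $(W,X,\eta)$ of (2) with the fixed data $(c,F,E_0)$. We bound its dimension.

The edges of $E_0$ have both ends in $F$. Thus $\eta$ lies in the linear space $\mathcal E$ of vectors supported in $F$ with $\nabla_e\eta=0$ on $E_0$, and $\dim\mathcal E=(|F|-r_0)d$.

If $\nu=1$, then $\ker D^T$ is spanned by a vector $\varepsilon$ with entries $\pm1$. Summing (2) with these signs gives
$$\sum_{a=1}^kX_a\zeta_a=0,\qquad \zeta_a=\sum_{i\in F,\ c(i)=a}\varepsilon_i\eta_i .$$
If some $\zeta_a$ is nonzero, this imposes $d$ independent linear conditions on $X$. Otherwise $\sum_{i\in F}\varepsilon_i\eta_i=0$. This imposes $d$ independent linear conditions on $\mathcal E$, because $\mathcal E$ contains $(\varepsilon_iv)_{i\in F}$ for every $v\in\mathbb C^d$. For either value of $\nu$, the pairs $(X,\eta)$ that occur therefore form a set of dimension at most
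$$kd^2+(|F|-r_0-\nu)d .$$

Fix such a pair. For $e\in E_1$, the vector $W_e\nabla_e\eta$ takes every value in $\mathbb C^d$ as $W_e$ ranges over the complex symmetric matrices. Hence the linear map $W\mapsto L\eta$ has rank $r_1d$, and the weights satisfying (2) form an affine space of dimension $N-r_1d$. By (3),
$$\dim\mathcal Z\le N+kd^2+(|F|-r_0-r_1-\nu)d\le N+d(kd-b)\le N .$$
Every nonempty fibre of $\mathcal Z\to\mathcal W$ has positive dimension, because $\eta$ can be rescaled. The image therefore has dimension less than $N$. ∎

**Remark 3.** For $k=d=1$, Theorem 1 recovers the known generic controllability of connected networks [9]. In general, one exceptional set of weights serves all agent models at once.

### 4.2. The case of small boundaries

When $kd>\beta$, the dimension count leaves room for modes but does not show that they exist. Their construction uses the following tree.

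**Lemma 3.** If $\beta<\infty$, there is a Hall fort $F$ with $|\partial F|=\beta$ such that $\Gamma(F)$ has a spanning tree in which every node of $\partial F$ has degree two.

**Proof.** Among the Hall forts with $|\partial F|=\beta$, choose one with the fewest nodes. By Fact 1, $\Gamma(F)$ has a spanning forest in which all boundary nodes have degree two. Choose such a forest with the fewest components and, subject to this, with a component $Z$ that is as small as possible.

Suppose that $Z$ is not the only component. Every component meets $F$, so $F'=F\setminus Z$ is a nonempty proper subset of $F$.

No node $z\in Z$ has a neighbor $w\in F'$. Indeed, if $z\in F$, adding the edge $zw$ would reduce the number of components. If $z\in\partial F$, replacing one of its forest edges $zu$ by $zw$ would preserve the boundary degrees and the number of components. The new component of $u$ would then be smaller than $Z$.

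It follows that $\partial F'=\partial F\setminus Z$. By Fact 1, the components other than $Z$ show that $F'$ is a Hall fort. This contradicts the choice of $F$. ∎

For the rest of Section 4, assume $b=\beta<kd$, and fix a Hall fort $F$ and a tree $T$ as in Lemma 3. Negating $\eta_i$ and reversing the signs of all edges at $i$ preserves (2). We may therefore assume that all edges of $T$ are positive.

Deleting $\partial F$ splits $T$ into $b+1$ subtrees $F_0,\dots,F_b$, called *pieces*. Write $z\sim j$ if $T$ joins $z\in\partial F$ to $F_j$. The pieces are themselves the nodes of a tree whose edges are the boundary nodes. Choose $\theta_j\in\{1,-1\}$ with opposite values on adjacent pieces.

Since $b+1\le kd$, the pieces can be colored with at most $k$ colors, each used on at most $d$ pieces. Let $c_j$ be the color of $F_j$, and give color $c_0$ to all nodes outside $F$. Unused colors are discarded.

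Call an edge of $T$ *short* if it lies inside a piece. Short edges will have large weights, so we parametrize them by inverse weights. Give each edge $e$ of $\Gamma(F)$ a symmetric matrix parameter $P_e$. The unknown is $\omega=(X,\eta,g)$, where $\eta$ is supported in $F$ and $g$ assigns a vector $g_e\in\mathbb C^d$ to each short edge. Consider the equations
$$\nabla_e\eta=P_eg_e\qquad(e\text{ short}),\tag{4}$$
$$\sum_{e\text{ short}}(D_e)_i\,g_e+\sum_{e\text{ not short}}(D_e)_i\,P_e\nabla_e\eta=X_{c(i)}\eta_i\qquad(i\in F\cup\partial F),\tag{5}$$
where the sums run over the edges of $\Gamma(F)$.

If all $P_e$ are positive definite, put $W_e=P_e^{-1}$ on short edges and $W_e=P_e$ on the other edges of $\Gamma(F)$. A solution with $\eta\ne0$ is then a $k$-mode, whatever the weights outside $\Gamma(F)$ are.

Call a solution *regular* if $\eta\ne0$ and the derivative of (4)–(5) with respect to $\omega$ is surjective. Put $\gamma_e=g_e$ for short edges and $\gamma_e=\nabla_e\eta$ for the others. Then $P_e$ enters the equations only through the product $P_e\gamma_e$. Finally, let $\Lambda=\operatorname{diag}(1,2,\dots,d)$.

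**Lemma 4.** There is a real regular solution $(P^0,\omega^0)$ in which every $P^0_e$ is diagonal and positive semidefinite. For $d\ge2$ it can be chosen so that:

(i) every commutator $[\Lambda,X_a]=\Lambda X_a-X_a\Lambda$ is invertible;

(ii) $\gamma_e$ has no zero entry, unless $e$ is a positive edge outside $T$ with both ends in one piece.

**Proof.** Choose $v_j\in\mathbb R^d$ with all entries of sign $\theta_j$, such that the vectors of each color are linearly independent. For $z\in\partial F$, choose $h_z\in\mathbb R^d$ with positive entries. On the tree edge from $z$ to $F_j$, let $P^0_e$ be the positive diagonal matrix with $P_e^0v_j=\theta_jh_z$. Put $P^0_e=0$ on all other edges, and $\eta_i=v_j$ for $i\in F_j$.

Then (4) holds, and so does (5) on $\partial F$. The sum of (5) over $F_j$ is
$$\theta_j\sum_{z\sim j}h_z=|F_j|\,X_{c_j}v_j.\tag{6}$$
By linear independence, (6) has a real solution $X$. The incidence matrix of a tree maps bijectively onto the vectors with sum zero. Hence (5) on each piece now determines $g$ uniquely. If the short edge $e$ splits $F_j$ into $S$ and $S'$, then
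$$\pm|F_j|\,g_e=|S'|\sum_{z\text{ attached to }S}h_z-|S|\sum_{z\text{ attached to }S'}h_z,\tag{7}$$
where attachment refers to $T$.

To prove regularity, we solve the linearized equations with arbitrary right-hand sides, in the following order.

1. Equation (4) determines $\delta\eta$ up to one constant vector on each piece.
2. These constants solve (5) on $\partial F$. They are chosen successively along the tree of pieces, using the invertibility of $P_e^0$ on the tree edges at $\partial F$.
3. The vectors $\delta X_{c_j}v_j$ can be prescribed independently. They solve the sum of (5) over each piece.
4. The vectors $\delta g_e$ solve the remaining equations on each piece.

Now let $d\ge2$. Complete the vectors of each color to a basis by additional free vectors, and prescribe the images of the additional vectors freely. By (6), $X$ is then a rational function of the $v_j$, the $h_z$ and these additional parameters. The sign restrictions define a nonempty open set of parameters. It is therefore enough to show that none of the rational functions in (i) and (ii) vanishes identically, ignoring the sign restrictions.

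For (ii), each relevant $\gamma_e$ is, up to sign, one of $v_j$, $2v_j$, $v_j\pm v_l$ with $j\ne l$, or the combination given by (7). The last is nontrivial because every piece is attached to a boundary node.

For (i), let $\Pi$ be the matrix of a cyclic permutation of length $d$, and take $X_a=I-\Pi$ for every $a$. After an invertible linear change of generic vectors $v_j$, we may assume $\sum_j|F_j|v_j=(1,\dots,1)^T$. The right-hand sides of (6) then sum to zero. The left-hand sides are given by an incidence matrix of the tree of pieces, so (6) can be solved for $h$. Thus this value of $X$ is attained. The matrix $[\Lambda,I-\Pi]$ has exactly one nonzero entry in each row and column, so it is invertible. ∎

**Theorem 2.** If $kd>\beta$, there is a nonempty open set of weights that are not $k$-universally controllable. On this set, the failure can be produced with any prescribed common $B$ for which $BK$ is invertible.

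**Proof.** By Lemma 4 and the implicit function theorem, (4)–(5) has a real solution with $\eta\ne0$ for every real $P$ near $P^0$. Since the $P_e^0$ are positive semidefinite, these parameters include a nonempty open set of positive definite tuples. The resulting modes have real $X$, so the proof of Lemma 1 applies with $H_a=BK$. ∎

### 4.3. The case of weight dimension at least two

Theorem 2 concerns weights near a degenerate configuration. To reach almost all weights, we use complex modes and show that they can be chosen realizable.

**Theorem 3.** If $d\ge2$ and $kd>\beta$, then almost all weights fail to be $k$-universally controllable.

**Proof.** Let $\mathcal P$ be the affine space of complex symmetric parameters $P$. Let $\mathcal S$ be the complex solution set of (4)–(5), and let $\pi(P,\omega)=P$. At a regular solution, $\mathcal S$ is smooth and $\pi$ is a submersion. Let $Y$ be the unique irreducible component of $\mathcal S$ through $(P^0,\omega^0)$. It is invariant under complex conjugation, since this point is real.

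*Step 1. A suitable open part of $Y$.* Call a tangent vector *vertical* if $\delta P=0$. Let $Y^\circ$ consist of the regular points of $Y$ at which the following hold:

(a) for each edge $e$ of $\Gamma(F)$, some vertical tangent vector makes $\gamma_e$ and $\delta\gamma_e$ linearly independent;

(b) for each color $a$, some vertical tangent vector has $\delta X_a$ invertible.

The vertical tangent spaces form an algebraic vector bundle over the regular points. Hence each of these finitely many conditions is Zariski open. We check that each holds somewhere.

When all $P_e$ are diagonal, the substitution
$$(X_a,\eta_i,g_e)\mapsto(e^{\tau\Lambda}X_ae^{-\tau\Lambda},\ e^{\tau\Lambda}\eta_i,\ e^{\tau\Lambda}g_e)$$
preserves (4)–(5). It gives a vertical tangent vector with $\delta X_a=[\Lambda,X_a]$ and $\delta\gamma_e=\Lambda\gamma_e$. As $d\ge2$, the vectors $\gamma_e$ and $\Lambda\gamma_e$ are independent whenever $\gamma_e$ has no zero entry. By Lemma 4, (b) holds at $(P^0,\omega^0)$, and so does (a) except for the edges excluded in (ii).

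For an excluded edge $e$, choose a short edge $e'$ on the tree path between its ends. Change $P^0_{e'}$ to $\tau I$ with $\tau\ne0$ small. The implicit function theorem gives a nearby regular point of $Y$. At this point, (4) gives $\gamma_e=\pm\tau g_{e'}$, which has no zero entry. Thus (a) holds there for $e$.

Since $Y$ is irreducible, $Y^\circ$ is a nonempty Zariski open subset. It is invariant under conjugation. Apply Fact 2 to $\pi:Y^\circ\to\mathcal P$, and let $\Sigma$ be the resulting hypersurface. From now on, fibres are taken in $Y^\circ$.

*Step 2. The fibres over $\mathcal P\setminus\Sigma$ are connected.* The total space over $\mathcal P\setminus\Sigma$ is irreducible, hence connected. The fundamental group of the base therefore acts transitively on the finitely many components of a fibre. By Fact 3, it suffices to find, for each irreducible component $\Sigma_0$ of $\Sigma$, one meridian that fixes every component of the fibre.

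For an edge $e$ and $u\in\mathbb C^d$, let $R(e,u)\in\mathcal P$ have entry $uu^T$ at $e$ and zeros elsewhere. These tuples span $\mathcal P$. Hence the irreducible equation of $\Sigma_0$ is nonconstant in some direction $R(e,u)$. A generic line in this direction meets $\Sigma_0$ transversally at a smooth point of $\Sigma$. Fix $e$ and a point $P\notin\Sigma$ on such a line. The transverse intersection persists when $u$ varies in a small open set.

Each component of the fibre over $P$ is a smooth irreducible variety. By (a), the map $\omega\mapsto[\gamma_e]\in\mathbb P^{d-1}$ is defined and nonconstant on it. Its image contains a projective curve with finitely many points removed, and so meets a generic hyperplane. We can therefore choose $u$ in the above open set such that **every** component of the fibre contains a point $\omega$ with $u^T\gamma_e=0$.

For such a point, adding $\tau uu^T$ to $P_e$ does not change $P_e\gamma_e$. Thus the line
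$$\{(P+\tau R(e,u),\ \omega):\tau\in\mathbb C\}$$
lies in $\mathcal S$. It lies in $Y$, because $(P,\omega)$ is a smooth point of $\mathcal S$. All but finitely many of its points lie in $Y^\circ$.

Inside the line $P+\mathbb CR(e,u)$, take a meridian of $\Sigma_0$ based at $P$ that avoids the finitely many exceptional values of $\tau$. It has a closed lift starting in each component of the fibre. It therefore fixes every component, as required.

*Step 3. Realizability.* Let $P\notin\Sigma$ be real. Its fibre $\Omega$ is a nonempty connected complex manifold, invariant under conjugation. On $\Omega\times\Omega$, consider the holomorphic function
$$\Phi(\omega,\omega')=\prod_a\det\big(X_a(\omega)-X_a(\omega')\big).$$
By (b), no factor vanishes identically. Since $\Omega\times\Omega$ is connected, neither does $\Phi$.

The set $\{(\omega,\bar\omega):\omega\in\Omega\}$ is a totally real submanifold of maximal dimension, so $\Phi$ cannot vanish on all of it. Hence some $\omega\in\Omega$ has every $X_a-\overline{X_a}$ invertible. For positive definite $P$, this is a realizable mode.

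The real points of $\Sigma$ have measure zero, and inversion is a diffeomorphism of the positive definite cone. Lemma 1 completes the proof. ∎

Theorems 1–3 give the main result.

**Corollary 1.** Almost all weights are $k$-universally controllable if and only if
$$kd\le\beta(G,V_L).$$
If this inequality fails and $d\ge2$, the $k$-universally controllable weights have measure zero.

**Remark 4.** For $k=1$, the scalar multiples of the identity in Remark 1 show that this null set can be nonempty. They are exceptional among matrix weights whenever $d>\beta$. For $d=1$ and $k>\beta$, only the open set of Theorem 2 is asserted.

## 5. Hall forts and leader selection

In this section the condition $kd\le\beta$ is examined from the graph alone. Given a set $S\subseteq V_F$, apply the following rule until $S$ is empty or a Hall fort:

> Choose $U\subseteq\partial S$ as in Lemma 2, and replace $S$ by $S\setminus N_S(U)$.

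For $|U|=1$ this is the zero forcing rule. A related rule, with additional conditions on the perfect matchings, is used in [14].

**Lemma 5.** The rule never increases $|\partial S|$ and never removes a node of a Hall fort contained in $S$. The procedure can be carried out in polynomial time.

**Proof.** The new boundary is contained in $(\partial S\setminus U)\cup N_S(U)$, which has size $|\partial S|$.

Suppose that a Hall fort $F\subseteq S$ meets $N_S(U)$. Let $U'\subseteq U$ consist of the matching partners of $F\cap N_S(U)$. Then $U'\subseteq\partial F$ and $N_F(U')\subseteq F\cap N_S(U)$. This gives $|N_F(U')|\le|U'|$, a contradiction.

Finally, let $U_0\subseteq\partial S$. By Hall's theorem, the strict inequalities hold for all nonempty subsets of $U_0$ exactly when $U_0$, with any one of its nodes duplicated, can be matched into $S$. This is a polynomial test. Starting from $\partial S$ and deleting nodes while the test still fails gives the minimal set used in Lemma 2. ∎

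Starting from $S=V_F$ shows that either $\beta\le m$ or $\beta=\infty$.

**Corollary 2.**

(i) Let $m=1$ and $kd\ge2$. Almost all weights are $k$-universally controllable if and only if $G$ is a path with the leader at one end.

(ii) Let $G$ be $kd$-connected, with $n\ge2kd-1$. Almost all weights are $k$-universally controllable if and only if $m\ge kd$.

**Proof.** (i) Here $\beta\ge kd$ is equivalent to $\beta=\infty$, which means that the procedure empties $V_F$. While $S$ is nonempty, its boundary is a single node. The procedure continues exactly when this node has one neighbor in $S$. It therefore empties $V_F$ exactly for the stated paths.

(ii) Suppose $m\ge kd$. A Hall fort with $|\partial F|<kd$ would leave a leader outside $F\cup\partial F$. Then $\partial F$ would be a separator of size less than $kd$, which is impossible.

Suppose $m<kd$, so that $|V_F|>m$. If $V_F$ were not a Hall fort, Lemma 2 would give a set $U\subseteq V_L$ for which $(V_L\setminus U)\cup N_{V_F}(U)$ has $m$ nodes. These nodes would separate $U$ from the remaining followers. Thus $V_F$ is a Hall fort, and $\beta\le m<kd$. ∎

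**Theorem 4.** For fixed $q$, the inequality $\beta\ge q$ can be tested in polynomial time. When $q$ is part of the input, the problem is coNP-complete.

**Proof.** For each $Z\subseteq V$ with $|Z|<q$, start the procedure from the union of the leader-free components of $G-Z$. This union has its boundary in $Z$, and it contains every Hall fort with boundary $Z$. By Lemma 5, $\beta<q$ if and only if some run ends with a nonempty set. This proves the first assertion. A Hall fort can be verified in polynomial time, so the general problem is in coNP.

For hardness we adapt the clique reduction for small dependent sets in transversal matroids (see [22]). Let $J$ be a graph without isolated nodes, let $r\ge4$, and put $q=\binom r2$. The followers are the edges of $J$. The leaders are the nodes of $J$ together with $q-r-1$ extra nodes. Join each follower to its two ends and to all extra leaders.

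A nonempty set $F$ of edges covering $t$ nodes of $J$ has $|\partial F|=t+q-r-1$. If $F$ is a Hall fort with $|\partial F|<q$, then $t\le r$ and
$$\binom t2-t\ge|F|-t\ge\binom r2-r .$$
The left-hand side is strictly increasing for $t\ge2$. Hence $t=r$, and $F$ is the edge set of a clique.

Conversely, let $F$ be the edge set of an $r$-clique, so that $|\partial F|=q-1$. A subset of $\partial F$ containing an extra leader has $q$ neighbors in $F$. A set of $t\ge1$ clique nodes has at least $t(r-1)/2>t$. Thus $F$ is a Hall fort. Therefore $\beta<q$ exactly when $J$ has an $r$-clique. ∎

## 6. Observability analysis

As in [6], let the leaders also be the output nodes, with output $\tilde M^Tx$. Call $W$ *$k$-universally observable* if $(\tilde L,\tilde M^T)$ is observable for every choice of fully actuated agents with at most $k$ types.

**Theorem 5.** A tuple of weights is $k$-universally observable if and only if it is $k$-universally controllable. Hence Corollaries 1 and 2 also hold for observability.

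**Proof.** The system is unobservable if and only if $\tilde L\eta=s\eta$ for some $s$ and some nonzero $\eta$ vanishing on $V_L$. This equation reads
$$(L\eta)_i=H_i^{-1}(A_i-sI)\eta_i,$$
so it gives a realizable mode.

Conversely, real matrices $X_a$ are obtained with $s=0$, $H_a=I$ and $A_a=X_a$. Matrices with invertible imaginary parts are obtained with $s=-\sqrt{-1}$, $H_a^{-1}=\operatorname{Im}X_a$ and $A_a=H_a\operatorname{Re}X_a$. The result follows from Lemma 1. ∎

## 7. Examples

All edges in this section are positive, and $K=C=I_d$.

**Example 1.** Let leader $1$ be joined to followers $2$ and $3$, with $W_{12}=I_2$, $W_{13}=\operatorname{diag}(2,3)$ and $B=I_2$. The followers cannot share a cell of an equitable partition in which the leader forms its own cell. For $A=0$ the system is controllable, because $W_{12}$ and $W_{13}$ have no common eigenvalue. Now give every agent the matrix
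$$A=\begin{pmatrix}4&6\\-2&-3\end{pmatrix}.$$
The vector with $\eta_1=0$, $\eta_2=(2,3)^T$ and $\eta_3=(-1,-1)^T$ satisfies $(L\eta)_i=A^T\eta_i$ for all $i$. The system is therefore uncontrollable. Here $\beta=1<d$.

**Example 2.** Take a cycle of six nodes with two opposite leaders. The followers form a Hall fort, and $\beta=2$. Almost all $2\times2$ weights give controllability for every homogeneous fully actuated model. With two types, or with $3\times3$ weights, this fails for almost all weights.

For a cycle of four nodes with opposite leaders, $\beta=\infty$, although the leaders are not a zero forcing set. Almost all weights then serve all fully actuated agents. Equal weights are an exception, since identical followers are interchangeable.

**Example 3.** In the complete graph, a set of followers is a Hall fort exactly when it has more than $n/2$ nodes. By Corollary 1, the number of leaders required is $\min\{kd,\lceil n/2\rceil\}$. Zero forcing requires $n-1$.

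**Example 4.** Full actuation cannot be replaced by controllability of $(A,B)$. Take the path $1-2-3$ with leader $1$ and $d=2$, so that $\beta=\infty$. For any weights, let $w$ be the first column of $W_{23}$, and put
$$B=\operatorname{diag}(1,0),\qquad A^T=\begin{pmatrix}w&-w\end{pmatrix}.$$
The pair $(A,B)$ is controllable, since the first entry of $w$ is positive. However, $\xi_1=0$, $\xi_2=(0,1)^T$ and $\xi_3=(1,0)^T$ give $\tilde L^T\xi=0$. Thus system (1) is uncontrollable.

## 8. Conclusion

Connected undirected signed networks with definite matrix weights, fully actuated agents and a complete control input were studied. It was proved that almost all weights give controllability for all agents of at most $k$ types exactly when every Hall fort has at least $kd$ boundary nodes. For $d\ge2$, almost all weights fail when this condition is violated. The same threshold was obtained for observability, and its consequences for leader selection were derived. Questions left open are the zero–one law for $d=1$, and the corresponding thresholds for semidefinite weights and for singular coupling or input matrices.
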